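# Rank Adds Across Layers: An Exact Depth–Rank Law for Linear Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank delta rules replace the rank-one update of DeltaNet by an update of rank $R$. We determine what this rank is worth in a deep network. Consider $k$ layers with diagonal-plus-low-rank transitions of ranks $r_1,\dots,r_k$, states of any size, and arbitrary smooth maps between layers. For fixed $k$ and $R$, large $d$, and $d^{o(1)}$ heads per layer, such a stack can reproduce the rank-$R$ flow in dimension $d$ if and only if $r_1+\dots+r_k\ge R$. The law holds in continuous time, for Euler discretizations, and for fixed-step networks without biases. In particular, rank $R$ is worth exactly $R$ layers of rank one, and width, nonlinearities and diagonal gates cannot save even one of them. The lower bound is unconditional. Its proof uses a Borsuk–Ulam argument to find a Lie bracket of inputs that moves the target but not the network. We also show that no fixed depth and rank suffice for all $R$, even with unlimited heads.

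## 1 Introduction

### 1.1 Low-rank delta rules as flows

A linear transformer keeps a matrix state and updates it once per token. DeltaNet [1, 2] uses the rank-one rule

$$S_t=S_{t-1}(I-\beta_tk_tk_t^\top)+\beta_tv_tk_t^\top .$$

Two recent proposals raise the rank. DeltaProduct [3] takes $R$ such steps per token. Muça Cirone and Salvi [4] give parallel algorithms for the controlled differential equation (CDE)

$$dS_t=S_tA_tB_t^\top dt+\tilde A_tB_t^\top dt,\qquad A_t,\tilde A_t,B_t\in\mathbb R^{d\times R}.$$

The affine term can be absorbed by doubling $d$, so the basic object is the *rank-$R$ flow*

$$dP_t=P_tX(u_t)\,dt,\qquad P_0=I. \tag{1}$$

We treat two versions together. In the *general* flow, $u=(A,B)$ and $X(u)=AB^\top$. In the *symmetric* flow, which underlies DeltaProduct, $u=B$ and $X(u)=-BB^\top$.

Both proposals are motivated by expressivity, and [4] lists its precise characterization as a goal. Since practical networks are deep, the question is whether rank provides anything that a few wide rank-one layers would not.

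### 1.2 Rank vs depth tradeoffs

Existing constructions suggest that rank is easy to replace. Four rank-one layers suffice for finite groups [3], regular languages [5] and weighted automata [6]. These constructions count tokens and buffer a window of them, which ties them to a fixed time grid.

Lower bounds for deep stacks rely on commutativity or on small blocks. At finite precision, $k$ diagonal layers track exactly the groups of derived length at most $k$ [7]. In the CDE framework of [8], $k$ layers with commuting generators produce a solvable Lie algebra of derived length at most $2k$ [9]. Block sizes give further obstructions [10]. These invariants do not detect rank, because rank-one matrices already generate $\mathfrak{gl}_d$.

For a single layer, universality is known when the rank grows [11, 12]. For feedforward networks whose width equals the input dimension, subadditivity of rank gives a depth lower bound [13]. We know of no earlier lower bound on the rank of deep recurrent stacks of unrestricted width.

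### 1.3 Contributions

We show that the relevant resource is the *total rank* $r_1+\dots+r_k$.

- **Rank splits across layers** (Theorem 3.1). Total rank $R$ suffices, with one $d\times d$ head per layer.
- **No stack does better** (Theorem 3.2). A stack of fixed depth and total rank below $R$ needs polynomially many heads in $d$, whatever its width and nonlinearities.
- **Heads cannot replace rank** (Theorem 3.6). Even with unlimited heads, each fixed depth and rank fails for large $R$.

| Layers | Heads per layer | Depth needed for the rank-$R$ flow, $d$ large |
|---|---|---|
| Diagonal | any | no depth suffices [9] |
| Diagonal plus rank $r$ | $d^{o(1)}$ | exactly $\lceil R/r\rceil$ |
| Diagonal plus rank $r$ | any | tends to infinity with $R$ |

The construction is the classical interaction picture, as used in cascade decompositions [14]. The lower bound was suggested by Eggan's theory of star height [15] and by Reutenauer's theorem that inverting a generic noncommutative $R\times R$ matrix takes $R$ nested inversions [16]. Those results concern rational expressions, and arbitrary nonlinear maps require a different proof. Our topological tool is standard [17], and has been used to cancel unwanted terms of polynomials in [18].

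## 2 Deep stacks as layered CDEs

**Definition 2.1 (Stack).** A stack of depth $k$, with $H$ heads and ranks $r_1,\dots,r_k\ge0$, has a state $s=(S^{\ell,h})_{\ell\le k,\,h\le H}$ consisting of matrices of any sizes. Each token $u$ defines a vector field $F_u$ whose component along $S^{\ell,h}$ is

$$S^{\ell,h}\big(D+ab^\top\big)+V. \tag{2}$$

Here $D$ is diagonal, and $a,b$ have $r_\ell$ columns. Each head has its own $D,a,b,V$, which are arbitrary smooth functions of $u$ and of all the states in layers below $\ell$. The stack also has an initial state $s_0$ and a smooth readout $\varphi(s)\in\mathbb R^{d\times d}$.

This allows smooth MLPs, normalizations, residual connections and any number of queries. Heads of rank zero can be merged into one, so their number is unrestricted. A network that returns $Pq$ on a final query $q$ provides $\varphi$ column by column.

### 2.1 Two ways to run a stack

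On a sequence of tokens, the stack and the target evolve by smooth one-step maps $s\mapsto\Psi(s)$ and $P\mapsto PE$. We consider two regimes.

**(C) Consistent discretizations.** A token is a pair $(u,\delta)$, where $\delta$ is a step size, and

$$\Psi(s)=s+\delta F_u(s)+O(\delta^2),\qquad E=I+\delta X(u)+O(\delta^2).$$

This includes exact flows, Euler schemes and splitting schemes. The *base token* is $(u^\circ,0)$, for any chosen $u^\circ$.

**(B) Bias-free fixed steps.** A token is $u$ alone, and

$$\Psi(s)=s+F_u(s),\qquad F_u=O(|u|^2),\qquad E=I+X(u)+O(|u|^3).$$

The base token is $u^\circ=0$.

Regime (B) contains ordinary DeltaNet and DeltaProduct stacks, for every choice of weights, under the following conditions. Tokens are embedded linearly, there are no biases, forget gates or convolutions, and activations and normalizations are smooth and fix zero. By induction over the layers, all queries, keys and values are then $O(|u|)$, so all updates are $O(|u|^2)$.

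In both regimes the base token leaves the states unchanged. We only use smoothness near the base token and $s_0$.

**Definition 2.2 (Matching).** Regard the error $\varphi(s_N)-P_N$ as a function of $N$ tokens. The stack *matches the flow to order $N$* if all derivatives of the error of order at most $N$ vanish at the sequence of $N$ base tokens.

Exact simulation near the base token implies matching to every order. If the stack and target are globally real-analytic, agreement on any open set of length-$N$ sequences implies matching to order $N$.

### 2.2 Brackets are observable

Vector fields act on functions as derivations, and $[v,w]=vw-wv$. Given directions $\lambda_j,\rho_j$ in the space of $u$, put

$$x_j=\partial_{\lambda_j}\partial_{\rho_j}F_u\big|_{u=u^\circ},\qquad X_j=\partial_{\lambda_j}\partial_{\rho_j}X. \tag{3}$$

We call $\lambda_j$ and $\rho_j$ the *legs* of token $j$. Since $X$ is quadratic, $X_j$ does not depend on $u^\circ$.

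**Proposition 2.3.** If the stack matches the flow to order $N\ge 3n$, then for all choices of legs

$$(x_1\cdots x_n\varphi)(s_0)=X_1\cdots X_n.$$

Consequently, if a homogeneous Lie polynomial of degree $n$ in such fields vanishes at $s_0$, the same polynomial in the matrices $X_j$ is zero.

All proofs are in Appendix A.

## 3 The Depth–Rank Law

### 3.1 Splitting a flow across layers

Divide the columns of $A$ and $B$ into groups $A^\ell,B^\ell$ of size at most $r_\ell$, taking $A=-B$ in the symmetric case. Layer $\ell$ applies its own group in the moving frame computed by the layers below.

**Theorem 3.1.** Suppose $r_1+\dots+r_k\ge R$. Put $Q^0=I$ and $Q^\ell=S^\ell\cdots S^1$. The stack

$$dS^\ell=S^\ell\,\big(Q^{\ell-1}A^\ell\big)\big((Q^{\ell-1})^{-\top}B^\ell\big)^\top dt,\qquad S_0^\ell=I,$$

satisfies $Q^k_t=P_t$ for every input. Likewise, whenever $\delta_t\|A_t\|\|B_t\|<1$ for all $t$, the recurrence

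$$S^\ell_t=S^\ell_{t-1}\Big(I+\delta_t\big(Q^{\ell-1}_{t-1}A_t^\ell\big)\big((Q^{\ell-1}_t)^{-\top}B_t^\ell\big)^\top\Big) \tag{4}$$

satisfies $Q^k_t=\prod_{i\le t}(I+\delta_iA_iB_i^\top)$.

With $\delta_t=1$, recurrence (4) lies in regime (B).

### 3.2 A matching lower bound

**Theorem 3.2 (Main theorem).** Let $N=(1024HR)^{3^k}$ and $d\ge N^2$. Suppose a stack of depth $k$ with $H$ heads matches the general or the symmetric rank-$R$ flow in dimension $d$ to order $N$, in regime (C) or (B). Then

$$r_1+\dots+r_k\ \ge\ R .$$

Thus an exact simulation of total rank below $R$ needs more than $d^{1/(2\cdot3^k)}/(1024R)$ heads. The sizes of the states do not enter the bound.

The proof has three stages.

1. **Probe.** Token $j$ passes a signal from a direction $e_{j-1}\in\mathbb R^d$ to a direction $e_j$, through a channel $c_j\in\mathbb R^R$. The target transmits the signal for every choice of unit channels.
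2. **Nest.** We group the tokens into nested Lie brackets, one level per layer. A bracket at level $\ell$ can be made invisible to layer $\ell$ by imposing at most $r_\ell$ equations on each channel, together with some equations on the directions. Different heads use different tokens, so their costs do not add. The costs of different layers do.
3. **Solve.** If the total rank is below $R$, each channel carries fewer than $R$ equations. A Borsuk–Ulam theorem then gives a common solution.

**Corollary 3.3 (Exchange rate).** Fix $R,r\ge1$, and let $d\to\infty$ with $H=d^{o(1)}$. For large $d$, the least number of rank-$r$ layers that reproduce the flow (1), or its Euler scheme near the base token, is $\lceil R/r\rceil$. Adding any fixed number of diagonal layers does not reduce it.

Attention does not reduce it either. In regime (C), call a layer an *attention layer* if it outputs $o_t=\sum_{i\le t}\delta_i\,\kappa(z_i,z_t)$, where $\kappa$ is smooth and $z_t$ collects the token and everything computed below that layer at step $t$. Softmax attention with step-size weights and a sink,

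$$\frac{\sum_i\delta_ie^{\langle k_i,q_t\rangle}v_i}{1+\sum_i\delta_ie^{\langle k_i,q_t\rangle}},$$

is a smooth function of such an output.

**Corollary 3.4 (Hybrids).** In regime (C), Theorem 3.2 still holds if some of the $k$ layers are attention layers with any number of heads, each such layer being counted with rank zero.

The obstruction is also quantitative.

**Corollary 3.5 (Approximation).** Let $N,d$ be as in Theorem 3.2, and let the total rank be below $R$. Consider the length-$N$ sequences whose tokens lie within distance $1$ of the base token. Suppose the error is smooth on this set, and its derivatives of order at most $N+1$ along unit vectors are bounded by $\Lambda\ge1$. Then the error has norm at least $\gamma_N\Lambda^{-N}$ somewhere on the set, where $\gamma_N>0$ depends only on $N$.

### 3.3 Unlimited heads

Without a bound on $H$ we do not obtain the exact rate, but rank remains indispensable.

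**Theorem 3.6.** For all $k$ and $r$ there is an $R_0$ with the following property. If $d\ge R\ge R_0$, then no stack of depth $k$ with ranks at most $r$ matches the rank-$R$ flow to order $3R_0$, whatever its number of heads.

## 4 Scope

Some assumption like (C) or (B) is necessary when width is unrestricted. A fixed-step network with a token counter can write each of the first $N$ tokens into its own slot and multiply them in the readout, using no rank at all. In both our regimes the base token changes nothing, which excludes counters. This is why the constructions of [3, 5, 6] do not contradict Theorem 3.2.

The results are asymptotic, and the threshold on $d$ is far above practical head sizes. They concern exact simulation, order of accuracy, and approximation with bounded derivatives. They do not rule out approximation with unbounded weights.

## 5 Conclusions and Future Directions

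For reproducing low-rank flows with few heads, only the sum of the ranks of the layers matters. This gives a precise reason for building the rank-$R$ kernels of [3, 4]: one such layer does what takes $R$ rank-one layers of any width. Two questions remain.

- **Many heads.** Does the exact law hold with no bound on $H$, and with $d$ polynomial in $R$?
- **Token counters.** Does a similar law hold for networks with counters, if their width is limited to $O(d)$?

## A Theoretical Proofs

### A.1 Observable brackets and the construction

**Proof of Proposition 2.3.** Let $\mathcal D_j$ differentiate in token $j$ at the base token. It is $\partial_\delta\partial_{\lambda_j}\partial_{\rho_j}$ in regime (C) and $\partial_{\lambda_j}\partial_{\rho_j}$ in regime (B). For every smooth $g$,

$$\mathcal D_j\,g(\Psi(s))=(x_jg)(s),\qquad \mathcal D_jE=X_j.$$

In regime (B) this uses that $F_u$ and its first derivatives in $u$ vanish at zero.

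Fix the tokens after the $n$-th at the base token, and apply $\mathcal D_n,\dots,\mathcal D_1$ to the error in turn. The result is $(x_1\cdots x_n\varphi)(s_0)-X_1\cdots X_n$. It is a derivative of order at most $3n$, so it is zero. The last claim follows by linearity, because a field that vanishes at $s_0$ annihilates $\varphi$ there. ∎

**Proof of Theorem 3.1.** Let $Y^\ell=\sum_{i\le\ell}A^i(B^i)^\top$. Suppose inductively that $dQ^{\ell-1}=Q^{\ell-1}Y^{\ell-1}dt$, so that $Q^{\ell-1}$ is invertible. The product rule for $Q^\ell=S^\ell Q^{\ell-1}$ gives

$$dQ^\ell=Q^\ell A^\ell(B^\ell)^\top dt+Q^\ell Y^{\ell-1}dt=Q^\ell Y^\ell dt .$$

In the discrete case, each $I+\delta_tY_t^\ell$ is invertible by the norm assumption. Multiplying (4) on the right by $Q^{\ell-1}_t=Q^{\ell-1}_{t-1}(I+\delta_tY_t^{\ell-1})$ gives $Q^\ell_t=Q^\ell_{t-1}(I+\delta_tY_t^\ell)$. Finally, $Y^k=AB^\top$. ∎

### A.2 Brackets of layered fields

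**Removing the gates.** For each head, adjoin a diagonal state $G$ with velocity $D$ and initial value $0$. This does not change how the fields act on functions of the original states. In the coordinate $\tilde S=Se^{-G}$, the velocity (2) becomes

$$\tilde S\,(e^{G}a)(e^{-G}b)^\top+Ve^{-G}.$$

The new states of layer $\ell$ form a rank-zero layer placed just below it. So we may assume $D=0$, at the price of having $2k$ layers with ranks $0,r_1,0,r_2,\dots,0,r_k$. From now on $r_\ell$ denotes the rank of the $\ell$-th of these $2k$ layers. The total rank is unchanged.

Call a field $v$ *layered* if its component along each head $S$ is $SM_v+C_v$, where $M_v$ and $C_v$ depend only on the lower layers. We call $M_v$ the *linear part* of $v$ at that head. The fields $x_j$ are layered. If $v,w$ are layered, the component of $[v,w]$ is

$$(SM_v+C_v)M_w+S\,v(M_w)+v(C_w)-(v\leftrightarrow w). \tag{5}$$

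So $[v,w]$ is layered, with

$$M_{[v,w]}=M_vM_w+v(M_w)-(v\leftrightarrow w). \tag{6}$$

A term $ab^\top$ of $M_w$ contributes to $M_vM_w+v(M_w)$ the two terms

$$\big(M_va+v(a)\big)\,b^\top+a\,v(b)^\top. \tag{7}$$

**Lemma A.1.** Let $v_1,\dots,v_m$ be layered fields that vanish at $s_0$ in all layers below $\ell$. Fix a head of layer $\ell$. Let $T_i$ and $M_i$ be the component and the linear part of $v_i$ at this head, evaluated at $s_0$. If $f=\sum_If_I\,y_{i_1}\cdots y_{i_\nu}$ is a Lie polynomial, then $f(v_1,\dots,v_m)$ vanishes at $s_0$ below layer $\ell$, and its component at the head is

$$\sum_If_I\,T_{i_1}M_{i_2}\cdots M_{i_\nu}.$$

*Proof.* At $s_0$, such fields annihilate every function of the layers below $\ell$. Hence their brackets again vanish there below layer $\ell$. By (5) and (6),

$$T_{[v,w]}=T_vM_w-T_wM_v,\qquad M_{[v,w]}=M_vM_w-M_wM_v$$

at $s_0$. So $v\mapsto\begin{pmatrix}M_v&0\\T_v&0\end{pmatrix}$ is a Lie homomorphism on these fields. Expanding $f$ in these matrices gives the formula. ∎

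Let $n$ be a power of two. For a dyadic interval $J\subseteq\{1,\dots,n\}$, define $x_{\{j\}}=x_j$ and $x_J=[x_{J'},x_{J''}]$, where $J'$ and $J''$ are the left and right halves of $J$. The field $x_J$ is multilinear in the legs of the tokens in $J$.

For $j\in J$, the set $J\setminus\{j\}$ is a disjoint union of $\log_2|J|$ maximal dyadic intervals, the *siblings* of $j$. A *splitting* of $J$ consists of a *pivot* $j\in J$ and a choice of side, $a$ or $b$, for $\lambda_j$, for $\rho_j$, and for each sibling. All legs in a sibling inherit its side. There are $4|J|^2$ splittings.

**Lemma A.2.** At each head of layer $\ell$,

$$M_{x_J}=\sum_\theta a_\theta b_\theta^\top,$$

where $\theta$ runs over the splittings of $J$. The factors have $r_\ell$ columns and are smooth functions of the lower layers. Each factor is multilinear in the legs on its side and independent of the other legs.

*Proof.* For $|J|=1$, apply the product rule to $\partial_{\lambda_j}\partial_{\rho_j}(ab^\top)$. For larger $J$, apply (6) with $v=x_{J'}$ and $w=x_{J''}$. By (7), each splitting of $J''$ gives two terms, one with the sibling $J'$ on each side. Splittings of $J'$ are treated in the same way, with the sign absorbed into $a_\theta$. ∎

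List the legs of $J=\{p,\dots,q\}$ as $\lambda_p,\rho_p,\dots,\lambda_q,\rho_q$. For each pivot $j$, exactly one splitting puts the legs up to $\lambda_j$ on side $a$ and the legs from $\rho_j$ onward on side $b$. We call it the *forward* splitting $\theta_j^+$. The *backward* splitting $\theta_j^-$ has the sides exchanged.

### A.3 Common zeros on products of spheres

The following is a standard form of the Borsuk–Ulam theorem [17].

**Lemma A.3.** Consider finitely many continuous real functions of unit vectors $y_i\in\mathbb R^{d_i}$, $1\le i\le p$. Suppose each function $f$ is odd in the variables of a nonempty index set $I(f)$ and even in the others. *Charge* $f$ to the index $\min I(f)$. If each index $i$ is charged fewer than $d_i$ times, the functions have a common zero.

*Proof.* The product $\prod_i\mathbb{RP}^{d_i-1}$ has mod 2 cohomology ring $\mathbb F_2[t_1,\dots,t_p]/(t_1^{d_1},\dots,t_p^{d_p})$. Each $f$ is a section of a line bundle on this product, with first Stiefel–Whitney class $\sum_{i\in I(f)}t_i$. The top class of the direct sum of these bundles is the product of these linear forms. Its lexicographically leading monomial is $\prod_ft_{\min I(f)}$, which is nonzero in the ring. A bundle with nonzero top class has no nowhere-vanishing section. ∎

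### A.4 Proof of Theorem 3.2

Suppose $\sum_\ell r_\ell\le R-1$. We find legs for which $x_{\{1,\dots,n\}}$ vanishes at $s_0$, while the corresponding bracket of the $X_j$ is nonzero.

**Step 1: blocks.** Put $n_0=1$. For $1\le\ell\le2k$, let $m_\ell$ be the least power of two with

$$m_\ell\ge4+8Hr_\ell n_{\ell-1}^2,$$

and put $n_\ell=m_\ell n_{\ell-1}$. Let $n=n_{2k}$. A *level-$\ell$ block* is a dyadic subinterval of $\{1,\dots,n\}$ of length $n_\ell$.

We have $m_\ell=4$ when $r_\ell=0$, and $m_\ell\le16HRn_{\ell-1}^2$ always. With $\Gamma=1024HR$, this gives $n_{2i}\le\Gamma n_{2i-2}^3$. Hence $n\le\Gamma^{(3^k-1)/2}=(N/\Gamma)^{1/2}$, and so

$$3n\le N,\qquad 3Rn^3\le d. \tag{8}$$

**Step 2: unknowns.** The unknowns are unit vectors $e_0,\dots,e_n\in\mathbb R^d$ and $c_1,\dots,c_n\in\mathbb R^R$, in this order. Set

$$\lambda_j=e_{j-1}c_j^\top,\qquad \rho_j=e_jc_j^\top .$$

For the general flow, $\lambda_j$ perturbs $A$ and $\rho_j$ perturbs $B$, so $X_j=e_{j-1}e_j^\top$. For the symmetric flow both perturb $B$, so $X_j=-(e_{j-1}e_j^\top+e_je_{j-1}^\top)$.

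A function that is multilinear in a set of legs is even or odd in each unknown. Call the set *closed* if it contains neither $\lambda_1$ nor $\rho_n$, and contains $\rho_j$ exactly when it contains $\lambda_{j+1}$. If the set is not closed, the function is odd in some $e_j$.

**Step 3: equations.** First require

$$e_i^\top e_j=0\qquad(i<j). \tag{E0}$$

The remaining equations are imposed for every $\ell\ge1$ and every level-$\ell$ block. Let $J_1,\dots,J_m$ be its level-$(\ell-1)$ sub-blocks from left to right, where $m=m_\ell$. For a head of layer $\ell$, let $M_i$ be the linear part of $x_{J_i}$ at $s_0$, expanded as in Lemma A.2.

For every head, and all splittings $\theta,\theta'$ of two different sub-blocks, require

$$b_\theta^\top a_{\theta'}=0\quad\text{if the set of legs in this product is not closed.} \tag{E1}$$

Next, list the columns $w$ of all the factors $a_\theta$ and $b_\theta$, over all heads and all splittings $\theta$ of $J_{m-1}$. There are $8Hr_\ell n_{\ell-1}^2\le m-4$ of them. Give each its own index $i\in\{3,\dots,m-2\}$. For every $j\in J_i$ require, at the head to which $w$ belongs,

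$$\begin{aligned}
b_{\theta_j^+}^\top M_{i+1}\cdots M_{m-2}\,w&=0&&\text{if $w$ comes from an $a$-factor},\\
w^\top M_{m-2}\cdots M_{i+1}\,a_{\theta_j^-}&=0&&\text{if $w$ comes from a $b$-factor}.
\end{aligned} \tag{E2}$$

Empty products are the identity.

**Step 4: the equations have a solution.** Each instance of (E2) consists of $r_\ell$ scalar equations. They are multilinear in $\rho_j$ and in some legs of later tokens. So they are odd in $c_j$ and independent of $c_1,\dots,c_{j-1}$, and are charged either to $c_j$ or to one of $e_0,\dots,e_n$.

Token $j$ lies in exactly one sub-block at each level, and each sub-block serves at most one column $w$. All the equations (E0) and (E1) are charged to $e_0,\dots,e_n$. Therefore $c_j$ is charged at most $\sum_\ell r_\ell<R$ times.

It remains to check that there are fewer than $d$ equations in all. At level $\ell$, the number of scalar equations (E1) is at most

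$$\frac n{n_\ell}\,Hr_\ell^2\,(4m_\ell n_{\ell-1}^2)^2=2r_\ell\,n\,n_\ell\,(8Hr_\ell n_{\ell-1}^2)\le2r_\ell n^3 .$$

There are at most $n^3$ equations (E0) and at most $(R-1)n$ equations (E2). The total is below $3Rn^3$, which is at most $d$ by (8). Lemma A.3 gives a solution, which we now fix.

**Step 5: only forward and backward terms survive.** Fix a level-$\ell$ block and a head of layer $\ell$.

*Claim.* Let $\theta',\theta,\theta''$ be splittings of three different sub-blocks $J_{i'},J_i,J_{i''}$. Suppose $b_{\theta'}^\top a_\theta\ne0$ and $b_\theta^\top a_{\theta''}\ne0$. Then either $\theta$ is forward and $(i',i'')=(i-1,i+1)$, or $\theta$ is backward and $(i',i'')=(i+1,i-1)$.

By (E1), both products have closed sets of legs. Write $J_i=\{p,\dots,q\}$. Closedness puts $\rho_j$ and $\lambda_{j+1}$ on the same side of $\theta$ for $p\le j<q$. By the definition of a splitting, $\lambda_j$ and $\rho_j$ are on the same side unless $j$ is the pivot. So along $\lambda_p,\rho_p,\dots,\lambda_q,\rho_q$ the side changes at most once, at the pivot.

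The product containing $\lambda_p$ must contain $\rho_{p-1}$, so its other factor comes from $J_{i-1}$. The product containing $\rho_q$ must contain $\lambda_{q+1}$, so its other factor comes from $J_{i+1}$. These are therefore different products, and the side does change. This proves the claim.

**Step 6: long products vanish.** Let $w$ be a column of an $a$-factor of $M_{m-1}$, with assigned index $i$. The vector $w'=M_{i+1}\cdots M_{m-2}w$ is a linear combination of columns of $a$-factors of $M_{i+1}$. By the claim, only forward terms of $M_i$ contribute to $M_{i-1}M_iw'$. Hence, by (E2),

$$M_{i-1}M_iw'=\sum_{j\in J_i}M_{i-1}\,a_{\theta_j^+}\,b_{\theta_j^+}^\top w'=0 .$$

Since $i\ge3$, we get $M_2\cdots M_{m-2}w=0$ for every such column. Thus $M_2\cdots M_{m-1}=0$. The same argument with $b$-factors and backward terms gives $M_{m-1}\cdots M_2=0$. When $r_\ell=0$ both identities are trivial, as all $M_i$ vanish.

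Now take a product of $m-1\ge3$ of the matrices $M_i$ with distinct indices. By the claim, it vanishes unless the indices are consecutive, in increasing or decreasing order. In that case it contains $M_2\cdots M_{m-1}$ or $M_{m-1}\cdots M_2$ as a factor. So every such product is zero.

**Step 7: conclusion.** We show by induction that, for each level-$\ell$ block $J$, the field $x_J$ vanishes at $s_0$ in layers $1,\dots,\ell$. For $\ell=0$ there is nothing to prove.

For $\ell\ge1$, the field $x_J$ is a multilinear Lie polynomial in $x_{J_1},\dots,x_{J_m}$, which vanish at $s_0$ below layer $\ell$. By Lemma A.1, so does $x_J$. Its component at each head of layer $\ell$ is a combination of terms $T_{i_1}M_{i_2}\cdots M_{i_m}$ with distinct indices, and these vanish by Step 6. This completes the induction, and gives $x_{\{1,\dots,n\}}(s_0)=0$.

Let $Z$ be the same bracket of $X_1,\dots,X_n$. By (E0), the number $e_0^\top X_{\pi(1)}\cdots X_{\pi(n)}e_n$ is $\pm1$ for the identity permutation $\pi$ and zero for all others. The identity permutation has coefficient $1$ in the bracket, so $e_0^\top Ze_n=\pm1$. Since $3n\le N$, this contradicts Proposition 2.3. ∎

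### A.5 Corollaries

Corollary 3.3 is immediate from Theorems 3.1 and 3.2.

**Proof of Corollary 3.4.** On the base sequence, all $z_i$ equal one point $z^\circ$. Replace $\kappa$ by its Taylor polynomial in the first argument,

$$\sum_{|\alpha|\le N}(z_i-z^\circ)^\alpha\kappa_\alpha(z_t).$$

This changes no derivative of the error of order at most $N$. The output $o_t$ is now a smooth function of $z_t$ and of the sums $\sum_{i\le t}\delta_i(z_i-z^\circ)^\alpha$. These sums form a rank-zero layer in regime (C). Replace the attention layers in this way from the bottom up, and apply Theorem 3.2. ∎

**Proof of Corollary 3.5.** The construction in A.4 uses matching only in its last sentence. The bracket there expands into $2^{n-1}$ products with coefficients $\pm1$. By the proof of Proposition 2.3, the function $g=e_0^\top(\varphi(s_N)-P_N)e_n$ therefore has a mixed derivative of modulus at least $2^{-n}$ at the base sequence, along some $\nu\le3n$ unit directions.

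On the cube of side $\eta=2^{-n-1}/(\nu\Lambda)$ in these directions, this derivative keeps its sign and has modulus at least $2^{-n-1}$. Its integral over the cube is an alternating sum of $2^\nu$ values of $g$. Hence

$$\sup|g|\ge2^{-\nu-n-1}\eta^\nu\ge\gamma_N\Lambda^{-N}.\qquad∎$$

### A.6 Proof of Theorem 3.6

Remove the gates as in A.2. Given two directions $v_1,v_2$, define $x_1,x_2$ by (3) with $\lambda_i=\rho_i=v_i$, so that $X_i=2X(v_i)$.

For each $\ell$ we construct two linearly independent homogeneous Lie polynomials $f_1,f_2$ of equal degree in two variables. They depend only on $\ell$ and $r$, and $f_1(x_1,x_2)$ and $f_2(x_1,x_2)$ vanish at $s_0$ in layers $1,\dots,\ell$ for every stack and all $v_1,v_2$. For $\ell=0$, take the variables themselves.

Suppose $f_1,f_2$ work for $\ell-1$. By (6) and (7), at each head of layer $\ell$ their linear parts factor as $M_i=a_ib_i^\top$ with $\tau$ columns, where $\tau$ depends only on $f_1,f_2$ and $r$. Put $K_{ij}=b_i^\top a_j$. For a Lie polynomial $g$ of degree $\mu\ge3$, Lemma A.1 gives the component of $g(f_1,f_2)$ at this head as

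$$\sum_Ig_I\,T_{i_1}a_{i_2}\big(K_{i_2i_3}\cdots K_{i_{\mu-1}i_\mu}\big)b_{i_\mu}^\top .$$

This vanishes for every head if, for each fixed $(i_1,i_2,i_\mu)$, the sum $\sum g_IK_{i_2i_3}\cdots K_{i_{\mu-1}i_\mu}$ is identically zero in the $4\tau^2$ entries of the $K_{ij}$. That imposes at most $8\tau^2\mu^{4\tau^2}$ linear conditions on $g$. By Witt's formula, the Lie polynomials of degree $\mu$ in two variables form a space of dimension asymptotic to $2^\mu/\mu$. So for large $\mu$ there are two independent solutions $g_1,g_2$.

Take $g_1(f_1,f_2)$ and $g_2(f_1,f_2)$ as the new pair. They are independent, because substituting $f_1,f_2$ into words of length $\mu$ is the $\mu$-th tensor power of an injective linear map.

After $2k$ layers we have a nonzero Lie polynomial $f$, of some degree $\nu$, such that $f(x_1,x_2)$ always vanishes at $s_0$. Put $R_0=\nu+1$. If a stack matches to order $3R_0$, Proposition 2.3 gives $f(X_1,X_2)=0$ for all $v_1,v_2$.

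Since $d\ge R\ge\nu+1$, the matrices $X_1,X_2$ can be any negative definite matrices on a fixed subspace with orthonormal basis $e_0,\dots,e_\nu$. These form an open set of symmetric matrices, so $f$ vanishes on all symmetric pairs on that subspace. Choose a word $i_1\cdots i_\nu$ with nonzero coefficient in $f$, and set

$$Y_i=\sum_{j:\,i_j=i}\big(e_{j-1}e_j^\top+e_je_{j-1}^\top\big).$$

Then $e_0^\top f(Y_1,Y_2)e_\nu$ equals that coefficient, a contradiction. ∎
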